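# When Is a Pseudo Lack-of-Memory Distribution a Distortion of a Standard One?

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo weak lack-of-memory property of Ricci (2024) is the Marshall–Olkin functional equation with the product replaced by $u\otimes v=h(h^{-1}(u)h^{-1}(v))$. Its solutions have the form $h(\bar G)$, where $\bar G$ solves the standard equation but need not be a survival function. We ask when a solution is a distortion of a genuine lack-of-memory distribution.

Suppose that $\otimes$ admits a bivariate solution whose components do not differ by a constant, as it does whenever it is a copula. We prove that, in any dimension $d\ge2$, some solution is not such a distortion if and only if every generator of $\otimes$ is convex near zero. No smoothness is assumed. We also represent all solutions for two classes of frailty generators. Finally, for bivariate solutions with marginals supported on the whole half-line, we show that the survival copula determines the distribution up to the unit of time, except in one explicit family.

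## 1 Introduction

Marshall and Olkin (1967) introduced the weak lack-of-memory property
$$\bar G(x+t\mathbf 1)=\bar G(x)\,\bar G(t\mathbf 1),\qquad x\in[0,\infty)^d,\ t\ge0, \tag{1.1}$$
where $\mathbf 1=(1,\dots,1)$. The survival functions with this property were determined in Ghurye and Marshall (1984). Ricci (2024) studies, for $d=2$, the equation
$$\bar F(x+t\mathbf 1)=\bar F(x)\otimes\bar F(t\mathbf 1),\qquad u\otimes v=h\big(h^{-1}(u)h^{-1}(v)\big), \tag{1.2}$$
where the generator $h$ is an increasing bijection of $[0,1]$. Mulinacci and Ricci (2025) show that (1.2) describes the pairs whose residual lifetimes follow a time-dependent distortion of the initial law.

A function $\bar F$ solves (1.2) exactly when $\bar G=h^{-1}(\bar F)$ solves (1.1). Solutions can therefore be built by distorting standard distributions, and the distortions that preserve all survival functions are well understood (see Morillas, 2005, and Herrmann et al., 2026).

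In the opposite direction, the only result we know is Example 3.3.1 in Ricci (2024), where $\bar F$ is a survival function and $\bar G$ is not. However, a pseudo product determines its generator only up to a power of the argument, so $\bar G$ is also defined only up to a power. As we shall see, a power of $\bar G$ is a survival function in that example. Does (1.2) ever produce a distribution that is not a distortion of a standard one?

If $h$ is regularly varying at zero with index $\theta>0$, it does not, because the residual survival functions $\bar F(x+t\mathbf 1)/\bar F(t\mathbf 1)$ converge to $\bar G^\theta$. Theorem 3.3.1 answers the question for every generator. Apart from degenerate pseudo products, new distributions exist if and only if all generators of $\otimes$ are convex near zero. The criterion is the same in every dimension, and it is not determined by how fast $h$ vanishes.

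The question can also be asked about copulas, where the marginals are free to change. In the bivariate case we show that the answer is the same. The reason is that, outside a family of Marshall–Olkin–Gompertz type, the copula of a solution with fully supported marginals determines those marginals up to a common scale.

Section 2 fixes the notation. Section 3 proves the criterion and gives examples. Section 4 derives stochastic representations, Section 5 treats the dependence structure, and Section 6 concludes.

## 2 Preliminaries

Throughout, $d\ge2$, lifetimes take values in $\Omega=(0,\infty)^d$, and survival functions are considered on $[0,\infty)^d$.

### 2.1 Standard Lack-of-Memory Property

For nonempty $I\subseteq[d]=\{1,\dots,d\}$, put $\partial^I=\prod_{i\in I}(-\partial/\partial x_i)$, in the sense of distributions on $\Omega$. A survival function $\Phi$ satisfies $\partial^I\Phi\ge0$ for all $I$. Conversely, a continuous $\Phi$ is a survival function if $\Phi(0)=1$, $\Phi(x)\to0$ as $\max_i x_i\to\infty$, and $\partial^{[d]}\Phi\ge0$.

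For smooth $g$ and $\Phi$, the formula of Faà di Bruno reads
$$\partial^I g(\Phi)=\sum_{i=1}^d g^{(i)}(\Phi)\sum_{|\pi|=i}\ \prod_{B\in\pi}\partial^B\Phi, \tag{2.1}$$
where $\pi$ runs over the partitions of $I$. By mollification, if $\Phi$ is continuous with all $\partial^I\Phi\ge0$, and $g',\dots,g^{(d)}\ge0$, then all $\partial^Ig(\Phi)\ge0$.

**Theorem 2.1.1** (Ghurye and Marshall, 1984). *A survival function $\bar H$ satisfies (1.1) with $\bar H(t\mathbf 1)=e^{-\theta t}$ if and only if it is the survival function of $U\mathbf 1+W$, where $U$ is exponential with rate $\theta$, $W$ is independent of $U$, and $\min_iW_i=0$. In that case $\bar H(x)=\mathbb E\exp\{-\theta\max_i(x_i-W_i)\}$.*

### 2.2 Pseudo Lack-of-Memory Property

The generators of $\otimes$ are the functions $h_\theta(u)=h(u^{1/\theta})$, $\theta>0$ (Ricci, 2024, Remark 2.2.1). We write $\psi(t)=h(e^{-t})$, and $m$ for the probability measure with survival function $\psi$.

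**Definition 2.2.1.** A *solution* is a survival function satisfying (1.2), and a *standard solution* is one satisfying (1.1). A solution is *reducible* if it equals $k(\bar H)$ for a standard solution $\bar H$ and an increasing bijection $k$ of $[0,1]$. Otherwise it is *irreducible*.

For a solution, Cauchy's equation gives $\bar F(t\mathbf 1)=\psi(\lambda t)$ with $\lambda>0$. We always choose the unit of time so that $\lambda=1$. Then $\bar F=\psi(\ell)$ and $\bar G=e^{-\ell}$, where $\ell$ is nondecreasing and
$$\ell(0)=0,\qquad \ell(x+t\mathbf 1)=\ell(x)+t. \tag{2.2}$$
In particular, $\ell$ is Lipschitz and $\min_ix_i\le\ell(x)\le\max_ix_i$. Conversely, a survival function $\psi(\ell)$ with $\ell$ as in (2.2) is a solution.

If $\bar F=k(\bar H)$ and $\bar H(t\mathbf 1)=e^{-\theta t}$, restriction to the diagonal gives $k=h_\theta$. Hence **$\bar F$ is reducible if and only if $\bar G^\theta$ is a survival function for some $\theta>0$.**

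A solution is *trivial* if the associated vector satisfies $X=(\min_iX_i)\mathbf 1+w$ for a constant $w$. Trivial solutions are reducible by Theorem 2.1.1. We call $\otimes$ *degenerate* if all its bivariate solutions are trivial. Its solutions are then trivial in every dimension, since each pair $(X_j,\min_iX_i)$ gives a bivariate solution. If $\otimes$ is a copula, that is, if $\psi$ is convex, the solution $\psi((x+y)/2)$ shows that $\otimes$ is non-degenerate.

We use two indices of the generator:
$$\kappa(h)=\sup\{\theta>0:\ h_\theta\text{ is convex on some interval }(0,\varepsilon)\},\qquad\sup\emptyset=0,$$
$$\gamma(h)=\liminf_{u\downarrow0}\frac{\log h(u)}{\log u}=\sup\Big\{\theta:\int e^{\theta t}\,m(dt)<\infty\Big\}.$$
Let $D=d/dt$. Then
$$h_\theta\text{ is convex near }0\iff(-D-\theta)m\ge0\text{ on some half-line }(T,\infty), \tag{2.3}$$
since both sides say that $m$ eventually has a density $f$ with $e^{\theta t}f(t)$ nonincreasing. So $\kappa(h)\le\gamma(h)$, and $\kappa(h)=\infty$ means that every generator of $\otimes$ is convex near zero. If $h$ is $C^2$ with $h'>0$ on $(0,1)$, then $\kappa(h)=\max\{0,\,1+\liminf_{u\downarrow0}uh''(u)/h'(u)\}$.

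Finally, fix a smooth probability density $\eta$ with compact support in $(0,1)$, and set
$$\psi_j(t)=\int\psi(t+s/j)\,\eta(s)\,ds,\qquad f_j=-\psi_j'>0,\qquad j\ge1.$$
These functions are smooth, and $\psi_j\to\psi$ uniformly. If $\psi(\ell)$ is a solution and $t\ge0$, then $\psi_j(\ell+t)$ is an average of its diagonal translates. Therefore
$$\partial^I\psi_j(\ell+t)\ge0\quad\text{for all }I. \tag{2.4}$$

## 3 Reducibility of Pseudo Weak Distributions

### 3.1 Generators with Only Reducible Solutions

Let $\mathcal Q_n$ be the set of real polynomials $Q$ of degree at most $n$ such that $Q(-D)m\ge0$ on some half-line, which may depend on $Q$. We first reduce the problem to a question about $\mathcal Q_{d-1}$.

**Lemma 3.1.1.** *Let $\psi(\ell)$ be a $d$-variate solution and let $I\subseteq[d]$ be nonempty. There are a Radon measure $\sigma\ge0$ on $\Omega$ and polynomials $Q_x$, with bounded Borel coefficients, such that*
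$$\partial^I\varphi(\ell)=\big(Q_x(-D)(-\varphi')\big)(\ell(x))\,\sigma(dx)\qquad\text{for all }\varphi\in C^\infty(0,\infty). \tag{3.1}$$
*For $\sigma$-almost every $x$, $Q_x$ belongs to $\mathcal Q_{d-1}$ and its coefficient of degree $d-1$ is nonnegative.*

*Proof.* Let $\Phi=\psi_1(\ell)$, and let $\Phi_\varepsilon$ be mollifications of $\Phi$. By (2.1) and (2.4),
$$\partial^Ig(\Phi_\varepsilon)=\sum_{i=1}^dg^{(i)}(\Phi_\varepsilon)\,\tau_{i,\varepsilon},$$
where the functions $\tau_{i,\varepsilon}\ge0$ do not depend on $g$. Taking $g=\exp$ gives $\sum_i\tau_{i,\varepsilon}\le\partial^Ie^{\Phi_\varepsilon}$. The right side converges as a distribution, so the $\tau_{i,\varepsilon}$ are locally bounded in $L^1$. Along a subsequence they converge vaguely to measures $\tau_i\ge0$. Since $\Phi_\varepsilon\to\Phi$ locally uniformly, we get $\partial^Ig(\Phi)=\sum_ig^{(i)}(\Phi)\tau_i$ for every smooth $g$ on $(0,\psi_1(0))$.

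Take $g=\varphi\circ\psi_1^{-1}$. Then $g^{(i)}(\Phi)$ is a linear combination of $\varphi'(\ell),\dots,\varphi^{(i)}(\ell)$ with continuous coefficients that do not depend on $\varphi$. Hence
$$\partial^I\varphi(\ell)=\sum_{i=1}^d(-1)^i\varphi^{(i)}(\ell)\,\sigma_i$$
for signed Radon measures $\sigma_i$, with $\sigma_d=f_1(\ell)^{-d}\tau_d\ge0$. Put $\sigma=\sum_i|\sigma_i|$ and $Q_x(s)=\sum_i\frac{d\sigma_i}{d\sigma}(x)s^{i-1}$. This gives (3.1).

Now take $\varphi=\psi_j(\cdot+t)$, with $j\ge1$ and rational $t\ge0$. By (2.4) and continuity, for $\sigma$-almost every $x$ we have $Q_x(-D)f_j\ge0$ on $(\ell(x),\infty)$ for all $j$. Letting $j\to\infty$ shows that $Q_x\in\mathcal Q_{d-1}$. ∎

**Lemma 3.1.2.** *Suppose that $\theta\ge0$ and $Q(\theta)\ge0$ for all $Q\in\mathcal Q_{d-1}$, and let $\bar F=h(\bar G)$ be a $d$-variate solution. If $\theta>0$, then $\bar G^\theta$ is a survival function. If $\theta=0$, then all positive powers of $\bar G$ are survival functions.*

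*Proof.* For $\theta>0$, (3.1) gives
$$\partial^{[d]}e^{-\theta\ell}=\theta\,Q_x(\theta)\,e^{-\theta\ell}\,\sigma\ge0. \tag{3.2}$$
For $\theta=0$, it gives $\partial^I(-\ell)=Q_x(0)\sigma\ge0$ for every $I$. We then compose $-\ell$ with increasing exponentials, using (2.1). ∎

To find such a $\theta$ we need two elementary facts. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.

**(a)** Let $\mu\ge0$ and $\nu=Q(-D)\mu\ge0$ on $(T,\infty)$. Suppose $w\ge0$ is smooth, vanishes near $T$, and is $\mu$-integrable together with its derivatives up to order $\deg Q$. Then
$$\int w\,d\nu=\int Q(D)w\,d\mu.$$
To see this, test against $w(t)\chi(N-t)$ and let $N\to\infty$, using monotone convergence on the left and dominated convergence on the right.

**(b)** Let $\mu$ be a signed measure on $(T,\infty)$ such that $|\mu|$ has all exponential moments. If $Q(-D)\mu=0$ for some $Q\ne0$, then $\mu=0$. Indeed, the density of $\mu$ is an exponential polynomial, so its Laplace transform is a rational function vanishing at infinity. This transform is also entire, hence zero.

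The next lemma is a variant of Landau's theorem on the abscissa of convergence.

**Lemma 3.1.3.** *Let $\mu\ge0$ be a finite measure on $(T,\infty)$ with $\gamma=\sup\{\theta:\int e^{\theta t}d\mu<\infty\}<\infty$. If $Q(-D)\mu\ge0$, then $Q(\gamma)\ge0$.*

*Proof.* Suppose $Q(\gamma)<0$, and put
$$w_N(t)=\frac{e^{(\gamma+\varepsilon)t}}{1+e^{2\varepsilon(t-N)}}=\frac{e^{\varepsilon N}e^{\gamma t}}{2\cosh(\varepsilon(t-N))},\qquad0<\varepsilon\le1.$$
These functions are $\mu$-integrable. Each derivative of $1/\cosh$ is bounded by a multiple of $1/\cosh$, so $|w_N^{(i)}-\gamma^iw_N|\le C_i\varepsilon w_N$. Fix $\varepsilon$ so small that $Q(D)w_N\le\frac12Q(\gamma)w_N$ for all $N$. Applying (a) to $\chi(t-T)w_N(t)$ gives
$$0\le C+\tfrac12Q(\gamma)\int_{(T+1,\infty)}w_N\,d\mu,$$
with $C$ independent of $N$. Since $w_N\uparrow e^{(\gamma+\varepsilon)t}$, the integral tends to infinity, a contradiction. ∎

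This handles all generators with $\gamma(h)<\infty$. The main step is to weaken that assumption to $\kappa(h)<\infty$.

**Proposition 3.1.4.** *If $\kappa(h)<\infty$, then for every $n$ there is $\theta\ge0$ such that $Q(\theta)\ge0$ for all $Q\in\mathcal Q_n$.*

*Proof.* Suppose instead that for every $\theta\ge0$ there is $P_\theta\in\mathcal Q_n$ with $P_\theta(\theta)<0$. By Lemma 3.1.3, $m$ has all exponential moments. We prove that $\kappa(h)=\infty$.

*Step 1: for every $\delta>0$, the ratio $R(t)=\psi(t+\delta)/\psi(t)$ tends to $0$ as $t\to\infty$.*

Otherwise there is $c\in(0,1)$ with $R(t)\ge c$ for arbitrarily large $t$. Since $m$ has all exponential moments, this inequality cannot hold along a whole progression $t,t+\delta,t+2\delta,\dots$ So there are $t_j\to\infty$ with $R(t_j)\ge c>R(t_j+\delta)$.

The probability measures $m(t_j+\cdot)/\psi(t_j)$ on $(0,\infty)$ give mass at least $c(1-c)$ to $[\delta,2\delta]$. A subsequence therefore converges vaguely to a finite measure $\mu\ne0$. It satisfies $Q(-D)\mu\ge0$ on all of $(0,\infty)$ for every $Q\in\mathcal Q_n$. By Lemma 3.1.3, $\mu$ also has all exponential moments.

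Normalize the polynomials $P_N$, $N\in\mathbb N$, so that their largest coefficient has modulus one. Along a subsequence, $P_N\to P\ne0$. Put $\nu_N=P_N(-D)\mu$, fix $s>0$, and apply (a) to $w(t)=\chi(t/s)e^{Nt}$. On $(s,\infty)$ we have $P_N(D)w=P_N(N)e^{Nt}<0$, so
$$e^{2Ns}\,\nu_N((2s,\infty))\le\int P_N(D)w\,d\mu\le C_sN^ne^{Ns}.$$
Thus $\nu_N((2s,\infty))\to0$ for every $s>0$, and $P(-D)\mu=0$. By (b), $\mu=0$, a contradiction.

*Step 2: a formula for the density of $m$.*

Fix $\theta>0$ and put $Q=P_\theta$. By (a), on a suitable half-line $(T,\infty)$ the measure $\nu=Q(-D)m\ge0$ has all exponential moments. The polynomial $Q$ is not constant, because $Q(\theta)<0$ and $m$ charges every half-line. Let $q\ge1$ be its degree and $\alpha$ its leading coefficient. Let $V$ solve
$$Q(D)V=0,\qquad V^{(i)}(0)=0\ \ (0\le i<q-1),\qquad V^{(q-1)}(0)=1/\alpha.$$
For a continuous function $H$ of at most exponential growth, write
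$$(H\star\nu)(t)=\int_{(t,\infty)}H(s-t)\,\nu(ds).$$
The function $f=V\star\nu$ satisfies $Q(-D)f=\nu$ and decays faster than any exponential. By (b), it is a density of $m$ on $(T,\infty)$.

*Step 3: if such an $H$ is positive on $(0,3\delta]$, then $(H\star\nu)(t)>0$ for all large $t$.*

Choose $c>0$ such that $V(u)$ and $H(u)$ are $O(e^{cu})$. Below, $t$ is large and the constants $C$ do not depend on $t$. Applying (a) to $s\mapsto\chi((s-t)/\delta)e^{c(s-t)}$, and then Step 1, gives
$$\int_{(t+\delta,\infty)}e^{c(s-t)}\nu(ds)\le C\sum_{i\ge0}e^{ci\delta}\psi(t+i\delta)\le C\psi(t). \tag{3.3}$$
By Step 2, and (3.3) at $t+\delta$,
$$\psi(t)=\int_t^\infty f\le C\int_{(t,\infty)}e^{c(s-t)}\nu(ds)\le C\nu((t,t+2\delta])+C\psi(t+\delta).$$
The last term is $o(\psi(t))$, so $\psi(t)\le C\nu((t,t+2\delta])$. We use this bound at $t+\delta$ and (3.3) at $t+2\delta$. Since $H$ has a positive minimum on $[\delta,3\delta]$, we obtain
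$$(H\star\nu)(t)\ge C^{-1}\psi(t+\delta)-C\psi(t+2\delta),$$
which is positive for large $t$ by Step 1.

*Step 4: conclusion.*

Step 3 with $H=\alpha V$ shows that $\alpha f>0$ eventually, so $\alpha>0$. If $q=1$, then $Q(s)=\alpha(s-\rho)$ with $\rho>\theta$, and $(-D-\theta)m\ge(-D-\rho)m\ge0$ on $(T,\infty)$.

If $q\ge2$, then $V(0)=0$, and so $(-D-\theta)f=(V'-\theta V)\star\nu$. As $u\downarrow0$,
$$V'(u)-\theta V(u)\sim\frac{u^{q-2}}{\alpha\,(q-2)!}>0.$$
Step 3 again gives $(-D-\theta)m\ge0$ on a half-line. Since $\theta>0$ was arbitrary, (2.3) yields $\kappa(h)=\infty$. ∎

### 3.2 Construction of Irreducible Solutions

For $d=2$, the nondecreasing functions satisfying (2.2) are
$$\ell(x,y)=y+A(x-y),\qquad A(z)=\int_0^zp(s)\,ds,\qquad p:\mathbb R\to[0,1].$$
Put $\kappa_j=-f_j'/f_j$.

**Lemma 3.2.1.** *The function $\psi(\ell)$ is 2-increasing if and only if $p$ has a version of locally bounded variation and, for all $j\ge1$ and $x>0$,*
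$$dp(z)\ge-\kappa_j\big(x-z+A(z)\big)\,p(z)(1-p(z))\,dz\quad\text{on }(-\infty,x). \tag{3.4}$$
*In particular, $e^{-\theta\ell}$ is 2-increasing if and only if $dp\ge-\theta p(1-p)\,dz$ on $\mathbb R$.*

*Proof.* The function $\psi(\ell)$ is 2-increasing exactly when all the $\psi_j(\ell)$ are. In the coordinates $x$ and $z=x-y$,
$$\partial_x\partial_y\psi_j(\ell)=\partial_z\big[f_j(x-z+A(z))\,p(z)\big].$$
The bracket is continuous in $x$. So this distribution is nonnegative if and only if, for every $x>0$, the bracket agrees almost everywhere with a nondecreasing function of $z<x$. Its first factor is positive and locally Lipschitz, and the product rule gives (3.4). For $\psi(t)=e^{-\theta t}$ we have $\kappa_j=\theta$. ∎

For a solution we take $p$ right-continuous. By (3.4), $p$ can only jump upwards. Moreover, on each compact interval there is $K$ such that $e^{Kz}p$ is nondecreasing and $e^{-Kz}(1-p)$ is nonincreasing.

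It follows that the interior $J$ of $\{0<p<1\}$ is an interval, which is empty exactly when the solution is trivial. Otherwise $p=0$ to the left of $J$, $p=1$ to its right, and
$$r=\log\frac{p}{1-p}$$
has locally bounded variation on $J$. Wherever $r$ is locally Lipschitz, (3.4) reads $r'(z)\ge-\kappa_j(x-z+A(z))$.

**Proposition 3.2.2.** *If $\otimes$ is non-degenerate, there is a bivariate solution for which $\bar G^\theta$ is not a survival function for any $\theta\in(0,\kappa(h))$.*

*Proof.* We may assume $\kappa(h)>0$. Take a nontrivial bivariate solution. After exchanging the coordinates if necessary, $J$ contains a point $z_0>0$ at which $r$ is differentiable. Put $K=|r'(z_0)|+1$. Then (3.4) at $z_0$ gives
$$\kappa_j\ge-K\quad\text{on }(A(z_0),\infty),\text{ for all }j.$$
Choose $\rho_n\in(0,\kappa(h))$ with $\rho_n\to\kappa(h)$. By (2.3), there are $T_n$ such that
$$\kappa_j\ge\rho_n\quad\text{on }(T_n,\infty),\text{ for all }j.$$

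Keep $p$ on $(-\infty,z_0]$, and redefine $r$ on $[z_0,\infty)$ as a continuous piecewise linear function, in stages $n=1,2,\dots$ At stage $n$, let $r$ increase with slope $K$ until $A>T_n$ and $r>r(z_0)+\rho_n$. Then let it decrease with slope $-\rho_n$ on an interval of length one. Since $r\ge r(z_0)$ throughout, each stage ends and $A(z)\to\infty$.

For $x>z$ we have $x-z+A(z)>A(z)$, so the two bounds on $\kappa_j$ show that (3.4) still holds. The first marginal of the new $\psi(\ell)$ tends to zero and the second is unchanged, so $\psi(\ell)$ is a solution. By Lemma 3.2.1, $e^{-\theta\ell}$ can be 2-increasing only if $\theta\ge\rho_n$ for all $n$. ∎

### 3.3 The Criterion

**Theorem 3.3.1.** *Let $h$ be any generator and $d\ge2$. An irreducible $d$-variate solution exists if and only if $\otimes$ is non-degenerate and every generator of $\otimes$ is convex near zero. Moreover, if $\kappa(h)<\infty$, the following hold.*

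1. *There is $\theta_d>0$, depending only on $h$ and $d$, such that $\bar G^\theta$ is a survival function for every $d$-variate solution and every $\theta\ge\theta_d$.*
2. *If $\otimes$ is non-degenerate and $\theta>0$, then $\bar G^\theta$ is a survival function for every bivariate solution if and only if $\theta\ge\kappa(h)$.*

*Proof.* Let $\kappa(h)<\infty$. Proposition 3.1.4 and Lemma 3.1.2 provide one positive exponent that works for all $d$-variate solutions. For $c\ge d-1$, the first $d$ derivatives of $u^c$ are nonnegative on $(0,1)$. By (2.1) we may therefore multiply the exponent by any such $c$, which proves 1.

In 2, necessity is Proposition 3.2.2. For sufficiency, Lemma 3.1.1 gives $Q_x(s)=c_2s+c_1\in\mathcal Q_1$ with $c_2\ge0$. If $c_2=0$, then $c_1\ge0$. If $c_2>0$, then $-c_1/c_2\le\kappa(h)$ by (2.3). In both cases $Q_x(\theta)\ge0$ for $\theta\ge\kappa(h)$, and (3.2) applies.

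Thus all solutions are reducible when $\kappa(h)<\infty$, and we saw in Section 2.2 that the same holds when $\otimes$ is degenerate. In the remaining case, Proposition 3.2.2 gives an irreducible pair $(X,Y)$. The vector $(X,Y,\dots,Y)$ then gives an irreducible $d$-variate solution, as one sees by setting $x_3=\dots=x_d=0$. ∎

### 3.4 Examples

**Example 3.4.1.** Example 3.3.1 in Ricci (2024) uses $h(u)=\big((e^{cu}-1)/(e^c-1)\big)^\beta$, for which $\kappa(h)=\beta$. Although $\bar G$ is not a survival function there, $\bar G^\beta$ is one. That solution is reducible.

**Example 3.4.2.** The Gompertz generator $h(u)=e^{-5(1/u-1)}$ has $\kappa(h)=\infty$. An explicit irreducible solution is
$$\bar F(x,y)=\exp\{-5(e^{\ell(x,y)}-1)\},\qquad\ell(x,y)=\frac{x+y}2+\frac14\int_0^{x-y}\sin(s^2)\,ds.$$
Here $p(z)=\frac12+\frac14\sin(z^2)$, so $p(1-p)\ge\frac3{16}$ and $\ell\ge|z|/4$. The mixed derivative of $\bar F$ equals $-\psi'(\ell)$ times
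$$p'+(5e^\ell-1)p(1-p)\ge-\tfrac12|z|+\tfrac34e^{|z|/4}>0.$$
Hence $\bar F$ has a positive analytic density. Since $p'$ is unbounded below, no power of $\bar G$ is a survival function.

**Example 3.4.3.** Let $\psi$ be the piecewise linear interpolation of $e^{-n^2}$, $n=0,1,\dots$ Then $\otimes$ is a copula, and $h$ vanishes faster than any power, as in Example 3.4.2. The density of $m$ is piecewise constant, so $\kappa(h)=0$ and all solutions are reducible. Interpolating any faster decaying positive convex sequence has the same effect.

**Example 3.4.4.** Part 2 of Theorem 3.3.1 fails for $d=3$. Take $h(u)=u$, so that $\kappa(h)=1$, and let $W$ be uniform on the permutations of $(0,1,1)$. Then $\bar G=\frac13\sum_ie^{-x_i}$ on $[0,1]^3$. There $\partial^{[3]}\bar G^\theta$ has the sign of $\theta(\theta-1)(\theta-2)$, which is negative for $1<\theta<2$.

## 4 Stochastic Representations in the Pseudo Weak Case

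When $\gamma(h)<\infty$, the exponent is explicit and does not depend on the dimension.

**Proposition 4.1.** *Let $\psi(\ell)$ be a $d$-variate solution.*

1. *If $0<\gamma(h)<\infty$, then $\bar G^{\gamma(h)}$ is a standard solution.*
2. *If $\gamma(h)=0$, there is a random vector $W\in[0,\infty]^d$, with $\min_iW_i=0$ and $P(W_i<\infty)>0$ for all $i$, such that*
$$\ell(x)=\mathbb E\max_i(x_i-W_i). \tag{4.1}$$

*Proof.* Part 1 follows from Lemmas 3.1.2 and 3.1.3. If $\gamma(h)=0$, the same lemmas show that every $e^{-\theta\ell}$, $\theta>0$, is a standard solution. By Theorem 2.1.1 there are vectors $W^\theta$ with
$$\frac{1-e^{-\theta\ell(x)}}\theta=\mathbb E\,\frac{1-\exp\{-\theta\max_i(x_i-W_i^\theta)\}}\theta.$$
On the compact space $\{w\in[0,\infty]^d:\min_iw_i=0\}$, the function $\max_i(x_i-w_i)$ is continuous with values in $[0,\max_ix_i]$. Letting $\theta\downarrow0$ along a sequence for which $W^\theta$ converges in law gives (4.1). If $W_i=\infty$ almost surely, then $\ell$ would not depend on $x_i$, which is impossible. ∎

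Functions of the form (4.1) are the expected maximum utilities of discrete choice theory (see Fosgerau et al., 2013).

Mulinacci and Ricci (2025) obtain particular bivariate solutions by mixing over gamma, stable, Sibuya and logarithmic frailties. For these generators we can now list all solutions in all dimensions. The model in part 2 below is a frailty version of the shock processes with aftereffects of Ghurye and Marshall (1984).

**Corollary 4.2.** *Let $h(u)=\mathbb E\,u^M$ for a positive random variable $M$.*

1. *Suppose $M$ is integer valued and $P(M=1)>0$. Then the solutions are exactly the survival functions of componentwise minima of $M$ independent copies of a vector satisfying (1.1), the copies being independent of $M$.*
2. *Suppose $\operatorname{ess\,inf}M=0$. Then, up to the unit of time, the solutions are exactly the survival functions of*
$$X_i=\min_{n\ge1}\big(\Gamma_n/M+W_i^{(n)}\big),\qquad i=1,\dots,d.$$
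*Here $(\Gamma_n)$ is a unit-rate Poisson process, the $W^{(n)}$ are copies of a vector $W$ as in Proposition 4.1, and $M,(\Gamma_n),W^{(1)},W^{(2)},\dots$ are independent.*

*Proof.* We have $\gamma(h)=\operatorname{ess\,inf}M$. In 1, the minimum of $M$ copies with survival function $\bar G$ has survival function $h(\bar G)$. In 2, define $\ell$ by (4.1). Given $M$, the number of $n$ with $\Gamma_n/M\le\max_i(x_i-W_i^{(n)})$ is Poisson with mean $M\ell(x)$, so $X$ has survival function $\psi(\ell)$. Both constructions therefore give solutions, and by Proposition 4.1 there are no others. ∎

In their ranges of positive dependence, the Ali–Mikhail–Haq, Frank and Joe copulas fall under part 1, and the Clayton and Gumbel copulas under part 2.

## 5 Dependence Structure

In this section $d=2$. The distortion of a copula $C$ by an increasing bijection $k$ of $[0,1]$ is $C_k(u,v)=k(C(k^{-1}(u),k^{-1}(v)))$. A solution has *full marginals* if both marginals have support $[0,\infty)$.

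Put $g_\beta(x)=(e^{\beta x}-1)/\beta$ and $g_0(x)=x$. We call a solution *exceptional* if
$$g_\beta(\ell(x,y))=\lambda_1g_\beta(x)+\lambda_2g_\beta(y)+\lambda_0\,g_\beta(\max\{x-\delta_1,y-\delta_2\}) \tag{5.1}$$
for some $\beta,\lambda_i,\delta_i\ge0$ with $\lambda_0+\lambda_1+\lambda_2=1$ and $\delta_1\delta_2=0$. Without the delays $\delta_i$, this form appears in Proposition 3.3.3 of Ricci (2024) for $\beta=0$, and in Marshall and Olkin (2015) and Mulinacci (2018) for $\beta>0$.

The next theorem is related to the identifiability results for Archimax copulas in Chatelain et al. (2020). Its idea goes back to Cartan (1908): a smooth planar 3-web with two independent infinitesimal symmetries is flat. We obtain the required smoothness by integration, a standard device for functional equations (see Járai, 2005).

**Theorem 5.1.** *Let $\bar F$ be a bivariate solution with full marginals and survival copula $C$.*

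1. *Suppose $\bar F$ is not exceptional. Let $\tilde F$ be a solution for any pseudo product, with full marginals and survival copula $C_k$. Then $\tilde F(\alpha x,\alpha y)=k(\bar F(x,y))$ for some $\alpha>0$. In particular, among solutions with full marginals, $C$ determines the pseudo product, and it determines $\bar F$ up to the unit of time.*
2. *If $\bar F$ is exceptional, then some pseudo product has a solution with full marginals and survival copula $C$ that is not a rescaling of $\bar F$.*

*Proof.* We start with 1, and mark the objects attached to $\tilde F$ by a tilde. A trivial solution with full marginals is exceptional, so $J\ne\emptyset$. Full marginals also give $0\in\bar J$. The maps
$$a=\tilde F_1^{-1}\circ k\circ\bar F_1,\qquad b=\tilde F_2^{-1}\circ k\circ\bar F_2,\qquad c=\tilde\psi^{-1}\circ k\circ\psi$$
are increasing homeomorphisms of $[0,\infty)$, and
$$\tilde\ell(a(x),b(y))=c(\ell(x,y)). \tag{5.2}$$
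The set $\mathcal R=\{(x,y)\in\Omega:x-y\in J\}$ projects onto $(0,\infty)$ in each coordinate. It consists of the points near which $\ell$ is strictly increasing in both variables. Hence $(a,b)$ maps $\mathcal R$ onto $\tilde{\mathcal R}$.

*Step 1: $a$ and $b$ are smooth on $(0,\infty)$, with positive derivatives.*

For now, primes denote finite right derivatives. Let $(x,y)\in\mathcal R$, $z=x-y$ and $\tilde z=a(x)-b(y)$. The right partial derivatives of $\ell$ are $p(z)>0$ and $1-p(z-)>0$, and similarly for $\tilde\ell$. So, by (5.2), if one of $a'(x)$, $b'(y)$ and $c'(\ell(x,y))$ exists, then all three exist and
$$\tilde p(\tilde z)\,a'(x)=c'(\ell)\,p(z),\qquad(1-\tilde p(\tilde z-))\,b'(y)=c'(\ell)\,(1-p(z-)).$$
Since $b'$ exists almost everywhere, $a'$ exists everywhere, and then so does $b'$. If one of them vanished at a point, the other would vanish on an interval, contradicting strict monotonicity.

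Dividing the two equations shows that $\log a'$ and $\log b'$ are locally bounded, so $a$ and $b$ are locally Lipschitz. It also gives
$$\log a'(x)-\log b'(y)=r(x-y)-\tilde r(a(x)-b(y)) \tag{5.3}$$
on $\mathcal R$, with at most countably many exceptions on each horizontal or vertical line.

Take an open rectangle $I_1\times I_2$ with compact closure in $\mathcal R$, and a smooth probability density $\phi$ with compact support in $b(I_2)$. Integrating (5.3) against $w(y)=\phi(b(y))b'(y)$ gives
$$\log a'(x)=\text{const}+(r*w)(x)-(\tilde r*\phi)(a(x)),\qquad x\in I_1.$$
The right side is continuous, so $a\in C^1$, and likewise $b\in C^1$. If $a,b\in C^n$, then $w\in C^{n-1}$ and $(r*w)'=w*dr\in C^{n-1}$. Hence $a\in C^{n+1}$, and the same holds for $b$. This proves the claim.

*Step 2: a differential equation.*

Put $\xi=1/a'$, $\zeta=1/b'$ and $\Delta(z,y)=\xi(y+z)-\zeta(y)$. The vector field $\xi(x)\partial_x+\zeta(y)\partial_y$ annihilates the last term of (5.3). Applying it in the sense of distributions, and using continuity in $y$, we get for every $y>0$
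$$\Delta(z,y)\,dr(z)=-\partial_y\Delta(z,y)\,dz\quad\text{on }J\cap(-y,\infty). \tag{5.4}$$
Let $Z$ be the set of real $z$ for which $\Delta(z,\cdot)\equiv0$. Every finite endpoint $z$ of $J$ lies in $Z$. Indeed, $(a,b)$ maps the boundary half-lines of $\mathcal R$ to those of $\tilde{\mathcal R}$, so $a(y+z)-b(y)$ is constant.

If $J\subseteq Z$, then $\xi(x)=\zeta(y)$ on $\mathcal R$. Both functions are then equal to one constant, so $a(x)=b(x)=\alpha x$, which is the assertion of 1.

*Step 3: if $J\not\subseteq Z$, then $\bar F$ is exceptional.*

By (5.4), $r$ is smooth on the open set $J\setminus Z$. On that set $\Delta(z,y)=\omega(z)e^{-r'(z)y}$, with $\omega$ smooth and nowhere zero. Differentiating in $z$ gives
$$\xi'(y+z)=\big(\omega'(z)-\omega(z)r''(z)\,y\big)e^{-r'(z)y}.$$
If $r''\ne0$ on an interval, the behaviour of $\xi'$ at infinity would determine $r'(z)$ there. Then $r'$ would be constant on that interval, a contradiction. So $r''=0$ on $J\setminus Z$.

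Fix $z_1\in J\setminus Z$ and put $\beta=r'(z_1)$. Then $\xi'(x)=\xi_1e^{-\beta x}$ for large $x$ and some constant $\xi_1$. For every real $z$ and all large $y$, it follows that
$$\Delta(z,y)=\Big(\omega(z_1)+\xi_1\int_{z_1}^ze^{-\beta s}ds\Big)e^{-\beta y}.$$
Hence $r'=\beta$ on all of $J\setminus Z$. The bracket is either a nonzero constant or strictly monotone, so $Z\subseteq\{z_*\}$ for some $z_*$.

Consequently $J$ is either $\mathbb R$ or a half-line with endpoint $z_*$. On the two sides of $z_*$ we have
$$p(z)=\frac{u_\pm e^{\beta z}}{u_\pm e^{\beta z}+v_\pm},\qquad u_\pm,v_\pm\ge0.$$
If $\beta<0$, then $p$ is integrable at $+\infty$ or $1-p$ is integrable at $-\infty$. A marginal of $\bar F$ would then not tend to zero. So $\beta\ge0$.

Put $\delta_1=\max(z_*,0)$ and $\delta_2=\max(-z_*,0)$. If $\beta=0$, then (5.1) holds with $\lambda_1=p(z_*-)$ and $\lambda_2=1-p(z_*)$. If $\beta>0$, we can rescale $u_\pm,v_\pm$ so that $e^{\beta\ell}=u_\pm e^{\beta x}+v_\pm e^{\beta y}$ on the two sides. Continuity of $\ell$ and $\ell(0)=0$ then give (5.1), with $\lambda_1=u_-$, $\lambda_2=v_+$ and $\lambda_0=(u_+-u_-)e^{\beta\delta_1}$. In both cases $\lambda_0\ge0$, because $p$ can only jump upwards. This completes the proof of 1.

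For 2, we change the marginals. If $\beta>0$, put
$$x'=e^{-\beta\delta_1}g_\beta(x),\qquad y'=e^{-\beta\delta_2}g_\beta(y).$$
By (5.1), a constant multiple of $g_\beta(\ell)$ satisfies (2.2) as a function of $(x',y')$. If $\beta=0$, put
$$x'=\log\Big(1+\frac x{1+\delta_2}\Big),\qquad y'=\log\Big(1+\frac y{1+\delta_1}\Big).$$
For a suitable $S>0$, the function $\ell+S$ is homogeneous of degree one in $(e^{x'},e^{y'})$, so $\log(1+\ell/S)$ satisfies (2.2). In both cases the transformed vector gives a solution for some pseudo product, with full marginals and copula $C$. The increasing maps used are not linear, so this solution is not a rescaling of $\bar F$. ∎

**Corollary 5.2.** *A bivariate solution is reducible if and only if its survival copula is a distortion of the survival copula of a standard solution.*

*Proof.* If $\bar F=k(\bar H)$, the survival copula of $\bar F$ is the distortion by $k$ of that of $\bar H$.

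For the converse, Section 3.2 shows that the support of each marginal of a solution is a half-line. Subtracting the left endpoints preserves the pseudo product and the copula, and only translates $p$. By Lemma 3.2.1, this does not affect reducibility. We may therefore assume that both solutions have full marginals.

If $\bar F$ is exceptional, then $p$ is nondecreasing and $\bar F$ is reducible by Lemma 3.2.1. Otherwise Theorem 5.1 shows that a distortion of $\bar F$ is a standard solution. ∎

In particular, the copula of Example 3.4.2 is not a distortion of the copula of any standard lack-of-memory distribution.

## 6 Conclusions

A non-degenerate pseudo product yields more than distortions of standard lack-of-memory distributions exactly when all its generators are convex near zero. This holds for distributions in every dimension, and for copulas in dimension two.

When $\kappa(h)<\infty$, a single exponent reduces all solutions of a given dimension. When $\gamma(h)<\infty$, a single exponent works in all dimensions at once. We do not know whether the latter remains true when $\kappa(h)<\infty=\gamma(h)$.
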